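# ON THE FRACTION OF THE BAYES ERROR EXPONENT KEPT BY THE MINIMAL VARIANCE DISCRIMINANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A minimal variance discriminant whose form is unrestricted is, up to an affine change, a posterior probability. With several independent observations it therefore adds posterior probabilities where the Bayes rule multiplies them. We determine what this costs. Consider two mutually absolutely continuous classes, independent and identically distributed (i.i.d.) observations, and the best threshold. The discriminant selected by the normal approximation always keeps at least one half of the Bayes error exponent, and no choice of its parameter guarantees more. The proof rests on a bound valid for every sample size $n$. If a posterior probability has squared correlation $R^2$ with the class label, a threshold test on the sum of $n$ copies has both errors at most $(1-R^2)^{n/2}$. This rate is attained for every $R^2$.

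We then consider $K$ classes, compared in pairs by linear functions of the summed posterior probabilities, with the priors tuned freely. A fixed fraction of the Bayes exponent can be guaranteed if and only if $K\le 3$. For each $K\ge4$ a small exponent $C$ can fall to order $C^2$, but no lower.

## I. INTRODUCTION

Let $\omega_1,\omega_2$ be two classes, under which an observation $x$ has distributions $P_1,P_2$ with densities $p_1,p_2$. We assume these are distinct and not mutually singular, and write $E_1,E_2$ for the expectations. With $n$ i.i.d. observations the Bayes error is $e^{-nC+o(n)}$, where

$$C=-\inf_{0<\beta<1}\ \ln\int p_1^{1-\beta}p_2^{\beta}$$

is the Chernoff information [2].

Jones [1] proposed choosing a discriminant $L$ from its first two moments. One fixes $E_2L-E_1L=1$, minimizes $\beta\,\mathrm{Var}_1L+(1-\beta)\,\mathrm{Var}_2L$, and selects $\beta$ from normal tables. For linear $L$ this is the family of Anderson and Bahadur [3]. Theorem 4 of [1] takes $L$ to be a polynomial of large degree, sums it over the observations, and argues from the central limit theorem that the error approaches the Bayes error.

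Both errors tend to zero, so what matters is their rates, which the central limit theorem does not control. Moreover the polynomials do not converge to the log-likelihood ratio. Suitably normalized, they converge to

$$\eta_\beta=\frac{(1-\beta)p_2}{\beta p_1+(1-\beta)p_2},$$

the posterior probability of $\omega_2$ when $\omega_1$ has prior $\beta$. How much of the exponent $C$ survives?

We show that the worst-case fraction is exactly one half (Theorems 2 and 3). Normal tables are thus a safe way to choose $\beta$: as the error tends to zero, at most about twice the Bayes sample size is needed. They are not a safe way to choose the threshold or to weight unlike observations, and Theorem 1 supplies replacements for both. Finally we show that the guarantee extends to three classes, with a smaller constant, and fails for four.

That second order criteria lead to $\eta_\beta$ is classical (see [4]). Adding posterior probabilities is the "sum rule" of [5]. The closest result we know is that of Suresh [6], who showed that the sum of $\eta_{1/2}$ needs the optimal number of observations up to a constant factor. We find the sharp factor for the tuned family, and show that $\beta=\frac12$ does not achieve it. For votes of one bit no constant factor is possible [7]. Bach [8] integrates the least squares problems of Section II over $\beta$ to estimate divergences. Two earlier inequalities related to Theorem 1 are discussed after its proof.

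## II. THE LIMITING FORM OF THE MINIMAL VARIANCE SOLUTION

**Def. 1:** The *exponent* of a bounded function $L$ is $\mathcal E(L)=\sup_\tau\min\{I_1(\tau),I_2(\tau)\}$, where

$$I_1(\tau)=\sup_{s\ge0}\,[s\tau-\ln E_1e^{sL}],\qquad I_2(\tau)=\sup_{s\ge0}\,[-s\tau-\ln E_2e^{-sL}].$$

By [2] this is the error exponent of the test $\sum L(x_i)\gtrless n\tau$ with the best $\tau$, ties being counted as errors. Increasing affine changes of $L$ do not alter it. We write KL for Kullback–Leibler divergence.

**Lemma 1**

(a) For $s>0$, $\ \mathcal E(L)\ge-\frac12\ln\big(E_1e^{sL}\,E_2e^{-sL}\big)$.

(b) If distributions $R_1,R_2$ satisfy $\int L\,dR_1\ge\int L\,dR_2$, then $\mathcal E(L)\le\max_j\mathrm{KL}(R_j\|P_j)$.

*Proof:* For (a) take $2s\tau=\ln(E_1e^{sL}/E_2e^{-sL})$. For (b), Jensen's inequality gives $\ln E_1e^{sL}\ge s\int L\,dR_1-\mathrm{KL}(R_1\|P_1)$. Hence $I_1(\tau)\le\mathrm{KL}(R_1\|P_1)$ when $\tau\le\int L\,dR_1$. For all other $\tau$ we have $\tau\ge\int L\,dR_2$, and likewise $I_2(\tau)\le\mathrm{KL}(R_2\|P_2)$. ∎

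For $0<\beta<1$ put

$$m_\beta=\beta p_1+(1-\beta)p_2,\qquad H(\beta)=\int\frac{p_1p_2}{m_\beta}.$$

Under $m_\beta$ the function $\eta_\beta$ has mean $1-\beta$ and variance $\beta(1-\beta)(1-H(\beta))$. So $R^2=1-H(\beta)$ is its squared correlation with the class label. Since $m_\beta\ge p_1^\beta p_2^{1-\beta}$,

$$0<H(\beta)\le\int p_1^{1-\beta}p_2^\beta<1,\qquad\text{and hence}\qquad \inf_\beta H(\beta)\le e^{-C}.\tag{1}$$

For the rest of this section let $P_1,P_2$ be mutually absolutely continuous. Then $H$ is strictly convex, and by Fatou's lemma it tends to 1 at both ends of $(0,1)$. It has a unique minimizer $\beta^*$.

Suppose $E_2L-E_1L=1$, and let $\sigma_1,\sigma_2$ be the standard deviations of $L$ in the two classes. For large $n$ the normal approximation to $\sum L(x_i)$ recommends the threshold $n\tau$ with

$$\tau=\frac{\sigma_2E_1L+\sigma_1E_2L}{\sigma_1+\sigma_2},\tag{2}$$

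and predicts the exponent $\frac12(\sigma_1+\sigma_2)^{-2}$. The large-sample form of the selection rule in [1] is therefore the following.

**Def. 2:** Let $\mathcal L$ be a closed subspace of $L^2(P_1+P_2)$ which contains the constants and on which $E_1\ne E_2$. A *normal solution* in $\mathcal L$ minimizes $\sigma_1+\sigma_2$ subject to $E_2L-E_1L=1$.

**Lemma 2** Let $g_\beta$ be the projection of $\eta_\beta$ on $\mathcal L$ in $L^2(m_\beta)$, and put

$$H_{\mathcal L}(\beta)=H(\beta)+\frac{1}{\beta(1-\beta)}\int(g_\beta-\eta_\beta)^2m_\beta .$$

The minimal variance solution in $\mathcal L$ with parameter $\beta$ is an increasing affine function of $g_\beta$. The normal solutions are those for which $\beta$ minimizes $H_{\mathcal L}$.

*Proof:* Completing the square shows that

$$\frac{\beta E_1g^2+(1-\beta)E_2(1-g)^2}{\beta(1-\beta)}=H(\beta)+\frac{1}{\beta(1-\beta)}\int(g-\eta_\beta)^2m_\beta .$$

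If $E_1g=E_2g$ the left side is at least 1. Otherwise write $g=a+bL$ with $E_2L-E_1L=1$. The minimum of the left side over $a$ is

$$b^2W+(1-b)^2,\qquad W=\frac{\sigma_1^2}{1-\beta}+\frac{\sigma_2^2}{\beta}.$$

The minimum over $b$ is then $W/(1+W)$, attained at a positive $b$. Minimizing $W$ over $L$ is the minimal variance problem, which proves the first statement. The second follows from $\min_\beta W=(\sigma_1+\sigma_2)^2$. ∎

In particular the unrestricted normal solution is an increasing affine function of $\eta_{\beta^*}$.

## III. AN ERROR BOUND FOR SUMS OF POSTERIOR PROBABILITIES

**Lemma 3** Let $0<z<1$, $r=\sqrt{1-z^2}$ and $s=z^{-1}\operatorname{artanh}z$. For every real $y$,

$$\cosh sy-y\sinh sy\ \le\ r-\frac{y^2-z^2}{2r}.$$

*Proof:* Let $F(w)$ be the left side minus the right side, regarded as an entire function of $w=y^2$. We have $\cosh sz=1/r$ and $\sinh sz=z/r$. So at $y=z$ both sides have value $r$ and derivative $-z/r$, and $F$ has a zero of order at least two at $w=z^2$.

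The constant term of $F$ is $1-\frac12(r+1/r)<0$. For $k\ge2$ the coefficient of $w^k$ is

$$\frac{s^{2k-1}(s-2k)}{(2k)!},$$

which is positive while $2k<s$ and negative once $2k>s$. Whatever the coefficient of $w$ may be, the sequence of coefficients has at most two changes of sign. By Descartes' rule of signs, which holds for power series, $F$ has at most two positive zeros counted with multiplicity. Thus $z^2$ is its only positive zero and has order exactly two. Since $F(0)<0$, we have $F\le0$ on $[0,\infty)$. ∎

The next theorem does not require identical distributions or mutual absolute continuity. A subscript $i$ refers to the two densities of $x_i$.

**Theorem 1** Let $x_1,\dots,x_n$ be independent under each class, and choose any $\beta_i\in(0,1)$. Put

$$y_i=2\eta_{i,\beta_i}(x_i)-1,\qquad z_i^2=1-4\beta_i(1-\beta_i)H_i(\beta_i),\qquad s_i=\frac{\operatorname{artanh}z_i}{z_i},$$

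$$A_i=E_1e^{s_iy_i},\qquad B_i=E_2e^{-s_iy_i}.$$

Then $A_iB_i\le H_i(\beta_i)$. The test which compares $D=\sum s_iy_i$ with $t=\frac12\sum\ln(A_i/B_i)$ has both error probabilities at most

$$\prod_{i=1}^nH_i(\beta_i)^{1/2}=\prod_{i=1}^n(1-R_i^2)^{1/2}.$$

*Proof:* Drop the subscript. We have $\beta p_1=\frac12(1-y)m_\beta$ and $(1-\beta)p_2=\frac12(1+y)m_\beta$. It follows that $\int y^2m_\beta=z^2$, and (1) gives $0<z<1$. By Lemma 3,

$$\beta A+(1-\beta)B=\int(\cosh sy-y\sinh sy)\,m_\beta\le\sqrt{1-z^2}=2\sqrt{\beta(1-\beta)H(\beta)}.$$

The left side is at least $2\sqrt{\beta(1-\beta)AB}$, so $AB\le H(\beta)$. By Markov's inequality,

$$P_1(D\ge t)\le e^{-t}\prod A_i,\qquad P_2(D\le t)\le e^{t}\prod B_i,$$

and both bounds equal $\prod\sqrt{A_iB_i}$. ∎

For i.i.d. observations and a common $\beta$ the weights are equal, and we obtain

$$\mathcal E(\eta_\beta)\ge-\tfrac12\ln H(\beta).\tag{3}$$

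Equality is possible for every value of $H$. Let $x$ be a bit which names the wrong class with probability $\varepsilon$, and take $\beta=\frac12$. Then $H=4\varepsilon(1-\varepsilon)$ and $C=-\frac12\ln H$.

The use of an exponential loss with an inverse hyperbolic tangent as step is borrowed from Schapire and Singer [9]. Their bound for scores in $[-1,1]$ gives $\sqrt{1-z^4}$ where we have $\sqrt{1-z^2}$. For weak observations it yields an exponent of order $C^2$ only. Nishiyama's bound on the Hellinger distance [10] implies that the *likelihood ratio* test based on the values of $\eta_\beta$ has error at most $H(\beta)^{n/2}$. Theorem 1 shows that their plain sum already achieves this.

## IV. THE FRACTION ONE HALF

**Theorem 2** Let $P_1,P_2$ be mutually absolutely continuous.

(a) The unrestricted normal solution satisfies $\mathcal E(\eta_{\beta^*})\ge C/2$.

(b) Suppose $x$ is real and bounded. Let $g_Q$ be a normal solution among polynomials of degree at most $Q$, scaled as in Lemma 2. Let $\bar g_Q$ be $g_Q$ truncated to $[0,1]$. Then $\liminf_{Q\to\infty}\mathcal E(\bar g_Q)\ge C/2$.

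*Proof:* Part (a) follows from (1) and (3).

For (b), write $H_Q$ for $H_{\mathcal L}$. Polynomials are dense in $L^2(P_1+P_2)$, so $H_Q(\beta^*)\to H(\beta^*)<1$. Also $H_Q$ is continuous and at least $H$. Hence for large $Q$ it attains its minimum, and the parameter $\beta_Q$ of $g_Q$ satisfies

$$H(\beta^*)\le H(\beta_Q)\le H_Q(\beta_Q)\le H_Q(\beta^*)\to H(\beta^*).$$

Strict convexity gives $\beta_Q\to\beta^*$. Since $H_Q(\beta_Q)-H(\beta_Q)\to0$, we have $g_Q-\eta_{\beta_Q}\to0$ in $L^2(P_1+P_2)$. Therefore $g_Q$, and with it $\bar g_Q$, converges to $\eta_{\beta^*}$ in that space.

Let $s,A,B$ be as in Theorem 1 for $\beta^*$. The $\bar g_Q$ are uniformly bounded, so

$$E_1e^{2s\bar g_Q}\,E_2e^{-2s\bar g_Q}\to AB\le e^{-C}.$$

Now apply Lemma 1(a). ∎

Part (b) is a form of Theorem 4 of [1], for i.i.d. observations, which holds for rates. The factor one half cannot be improved, however $\beta$ is chosen. Our example is a discrete relative of the familiar 3 dB loss from hard decisions on a strong Gaussian channel.

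**Theorem 3** For every $\gamma>\frac12$ there are strictly positive densities on a finite set of integers such that $\mathcal E(x)=C$ and $\sup_{0<\beta<1}\mathcal E(\eta_\beta)<\gamma C$.

*Proof:* Take an integer $N\ge3$ and a real $\lambda\ge4$. On $\{-N,\dots,N\}$ let

$$p_1(x)=c\lambda^{-(N+x)},\qquad p_2(x)=c\lambda^{-(N-x)}.$$

The normalizing constant $c$ lies in $[\frac12,1]$. The log-likelihood ratio is a positive multiple of $x$, so $\mathcal E(x)=C$. Also

$$C\ge-\ln\sum\sqrt{p_1p_2}\ge N\ln\lambda-\ln(2N+1).$$

Define $x_0$ by $\lambda^{2x_0}=\beta/(1-\beta)$. Then $\eta_\beta(x)=(1+\lambda^{-2(x-x_0)})^{-1}$. By symmetry we may assume $x_0\ge0$. We apply Lemma 1(b), using $\mathrm{KL}(R\|P_j)\le\int\ln(1/p_j)\,dR$.

*Case $x_0\le N-1$.* Let $u$ be the integer in $[x_0+\frac12,x_0+\frac32)$, and let $v=u-2$. Then $1\le u\le N$, $\eta_\beta(u)\ge1-1/\lambda$ and $\eta_\beta(v)\le1/\lambda$. Put

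$$w=\frac{N-v}{2N+2}\le\frac12 .$$

Let $R_1$ have mass $w+2/\lambda$ at $u$ and the rest at $-N$. Let $R_2$ have mass $w$ at $N$ and the rest at $v$. Then

$$\int\eta_\beta\,dR_1\ge w+1/\lambda\ge\int\eta_\beta\,dR_2 .$$

The two divergences are at most $\ln2+(w+2/\lambda)(N+u)\ln\lambda$ and $\ln2+(1-w)(N-v)\ln\lambda$. Since $(N+u)+(N-v)=2N+2$,

$$w(N+u)=(1-w)(N-v)=\frac{(N+u)(N-v)}{2N+2}\le\frac{N+1}{2}.$$

*Case $x_0>N-1$.* Now $\eta_\beta(N)\ge\lambda^2\eta_\beta(N-2)$. Let $R_1$ have mass $\lambda^{-2}$ at $N$ and the rest at $-N$, and let $R_2$ be concentrated at $N-2$. The means are again in the required order. The divergences are at most $\ln2+2N\lambda^{-2}\ln\lambda$ and $\ln2+2\ln\lambda$.

In both cases

$$\mathcal E(\eta_\beta)\le\tfrac12(N+1)\ln\lambda+2N+1 .$$

Choose $N$ with $(N+1)/(2N)<\gamma$, and then take $\lambda$ large. ∎

In this example the minimal variance polynomial of degree one gives the Bayes rule. For degree $2N$ or more it is an affine function of $\eta_\beta$. Using more moments, all known exactly, can thus destroy almost half of the exponent.

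## V. THE PARAMETER, THE THRESHOLD AND THE WEIGHTS

We now show that none of the three choices made in Theorems 1 and 2 can be replaced by its most obvious alternative.

**The parameter.** Suppose we simply take $\beta=\frac12$. For any pair of densities,

$$\frac1{H(1/2)}\ge\frac{1+e^C}{2}.\tag{4}$$

To see this, write $h_\beta=p_1p_2/m_\beta$. For $\beta\ge\frac12$ put $\theta=1/(2\beta)\ge\frac12$. Then $1/h_{1/2}=\theta/h_\beta+(1-\theta)/p_1$. The weighted harmonic mean is concave and homogeneous, so

$$\frac1{H(1/2)}\ge\frac{\theta}{H(\beta)}+1-\theta\ge\frac12\Big(1+\frac1{H(\beta)}\Big).$$

The case $\beta\le\frac12$ is symmetric, and (1) gives (4). By (3) it follows that $\mathcal E(\eta_{1/2})\ge C/4$.

The fraction one half is nevertheless missed. Let $\delta$ be small and $\varepsilon=8\delta^2$. Let $T(a,e)$ be the distribution on three points with masses

$$\tfrac12(1-e)(1-a),\qquad \tfrac12(1-e)(1+a),\qquad e.$$

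Take $P_1=T(-\delta,0)$ and $P_2=T(\delta,\varepsilon)$. Then $C\ge-\ln(1-\varepsilon)\ge8\delta^2$. Up to $O(\delta^3)$, the function $2\eta_{1/2}-1$ takes the values $-\delta-4\delta^2$, $\delta-4\delta^2$ and $1$.

Under $R_1=T(1.81\delta,0)$ and $R_2=T(-0.2\delta,\varepsilon/4)$ its means are $-2.19\delta^2$ and $-2.2\delta^2$, to the same accuracy. The divergences $\mathrm{KL}(R_j\|P_j)$ are asymptotic to

$$\tfrac12(2.81)^2\delta^2\qquad\text{and}\qquad\big[\tfrac12(1.2)^2+6-2\ln4\big]\delta^2,$$

and both coefficients are less than $3.95$. By Lemma 1(b), $\mathcal E(\eta_{1/2})<0.494\,C$ for small $\delta$. The inequalities used are strict, so they persist if the third point is given a sufficiently small positive mass under $P_1$.

The worst-case fraction for $\beta=\frac12$ therefore lies between $0.25$ and $0.494$. We have not determined it.

**The threshold.** Let $x\in\{0,1\}$ with $P_1(1)=\varepsilon^3$ and $P_2(0)=\varepsilon$. Every discriminant is affine in $x$. For small $\varepsilon$ the normal threshold (2), on the scale of $x$, satisfies $\varepsilon^3\le\tau\le2\varepsilon$. Hence $I_1(\tau)\le6\varepsilon\ln(1/\varepsilon)\to0$, while $C\ge-\frac12\ln(4\varepsilon)\to\infty$. This threshold guarantees no fraction of the exponent.

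**The weights.** Let the $x_i=\pm1$ be independent, with $x_i$ giving the wrong class sign with probability $\varepsilon_i$. For every $\beta$, the minimal variance combination $\sum a_ix_i$ has

$$a_i\propto\frac{1-2\varepsilon_i}{2\varepsilon_i(1-\varepsilon_i)}.$$

Take $k$ blocks, each consisting of one observation with $\varepsilon_i=1/(4r)$ and $r$ observations with $\varepsilon_i=\frac13$. The first has weight at least $r$, and the others have weight $\frac34$. The sum has the wrong sign whenever all $k$ strong observations are wrong. So for any threshold one of the two errors is at least $(4r)^{-k}$.

The weights $s_i$ of Theorem 1, with $\beta_i=\frac12$, give errors at most $(8/9)^{rk/2}$. The ratio of the two exponents tends to zero as $r\to\infty$.

## VI. MORE THAN TWO CLASSES

Let there be $K$ classes with arbitrary densities $p_1,\dots,p_K$. The Bayes exponent $C$ is the least of the pairwise Chernoff informations [11], and we assume $0<C<\infty$. For positive weights $\pi=(\pi_1,\dots,\pi_K)$ put

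$$S=\sum\pi_kp_k,\qquad \eta_k=\pi_kp_k/S.$$

**Def. 3:** Let $\mathcal E_{jk}$ be the exponent of Def. 1 for the classes $j,k$. Put

$$\mathcal E(\pi)=\min_{j<k}\ \sup_g\ \mathcal E_{jk}(g),$$

where $g$ ranges over the linear combinations of $\eta_1,\dots,\eta_K$.

This describes the procedure which sums the posterior probabilities, compares each pair of classes by the best linear test on these sums, and chooses the class that wins all its comparisons. For $K=2$, (1), (3) and Theorem 3 show that the worst value of $\sup_\pi\mathcal E(\pi)/C$ is $\frac12$.

**Theorem 4**

(a) For $K=3$ there are always weights with $\mathcal E(\pi)\ge C/75$.

(b) For each $K\ge4$ there are problems with $C$ arbitrarily small in which $\mathcal E(\pi)\le90\,C^2$ for all weights.

(c) For every $K$, equal weights give $\mathcal E(\pi)\ge(1-e^{-C})^2/K$.

*Proof:* Fix $j,k$, and put

$$w=\min(\pi_j,\pi_k),\qquad g=\frac{w(p_k-p_j)}{S},\qquad G_{jk}=w\int\frac{(p_k-p_j)^2}{S}.$$

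The function $g$ has the sign of $p_k-p_j$, and $(p_j+p_k)|g|\le|p_k-p_j|$. Using $\cosh g-1\le\frac12g\sinh g$ and $|\sinh g|\ge|g|$, we get

$$p_je^g+p_ke^{-g}=(p_j+p_k)\cosh g-(p_k-p_j)\sinh g\le p_j+p_k-\tfrac12(p_k-p_j)g.$$

Thus $E_je^g+E_ke^{-g}\le2-\frac12G_{jk}$, and Lemma 1(a) gives

$$\mathcal E_{jk}(g)\ge G_{jk}/4.\tag{5}$$

(c) Take all weights equal to 1. We have $\int\min(p_j,p_k)\le e^{-C}$. By the Schwarz inequality,

$$G_{jk}\ge\frac1K\Big(\int|p_j-p_k|\Big)^2\ge\frac{4(1-e^{-C})^2}{K}.$$

Now use (5).

(a) First suppose $C\ge2$, and take equal weights. Then $E_j\eta_k\le e^{-C}$ for $j\ne k$, and so $E_k(1-\eta_k)\le2e^{-C}$. By convexity, $E_je^{C\eta_k}\le2$ and $E_ke^{-C\eta_k}\le3e^{-C}$. Lemma 1(a) gives $\mathcal E(\pi)\ge\frac12(C-\ln6)\ge C/20$.

Now suppose $C\le2$. Put

$$\Delta_{jk}=\int\frac{(p_j-p_k)^2}{p_j+p_k}.$$

This equals $2(1-H(\frac12))$ for the pair $j,k$, so $\Delta_{jk}\ge2\tanh(C/2)$ by (4). Number the classes so that $\Delta_{12}$ is the least of the three, and take

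$$\pi_1=\pi_2=1,\qquad \pi_3=\Delta_{12}/\min(\Delta_{13},\Delta_{23})\le1 .$$

For each pair $j,k$, with $l$ the remaining class, we then have

$$\pi_l\min(\Delta_{jl},\Delta_{kl})\le\Delta_{jk},\qquad \min(\pi_j,\pi_k)\,\Delta_{jk}\ge\Delta_{12}.$$

Let $U=\{\pi_lp_l>6(p_j+p_k)\}$. On $U$ we have $p_l\ge3p_j$, which implies $(p_l-p_j)^2/(p_l+p_j)\ge p_l/3$. The same holds with $k$ in place of $j$. Hence $P_l(U)\le3\min(\Delta_{jl},\Delta_{kl})$, and

$$\int_U\frac{(p_j-p_k)^2}{p_j+p_k}\le\int_U(p_j+p_k)\le\frac{\pi_lP_l(U)}{6}\le\frac{\Delta_{jk}}2 .$$

Outside $U$ we have $S\le7(p_j+p_k)$. Therefore $G_{jk}\ge\min(\pi_j,\pi_k)\Delta_{jk}/14\ge\Delta_{12}/14$. By (5),

$$\mathcal E(\pi)\ge\frac{\tanh(C/2)}{28}\ge\frac{C\tanh1}{56}\ge\frac C{75}.$$

(b) Let $0<\varepsilon\le1/20$, $\mu=(1-\varepsilon)/4$ and $\mu_\pm=\mu\pm\varepsilon/2$. Define four distributions on eight points:

| | $a$ | $a'$ | $b$ | $b'$ | $c$ | $c'$ | $d$ | $d'$ |
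|---|---|---|---|---|---|---|---|---|
| $p_1$ | $\varepsilon$ | 0 | $\mu_-$ | $\mu_+$ | $\mu$ | $\mu$ | 0 | 0 |
| $p_2$ | 0 | $\varepsilon$ | $\mu_+$ | $\mu_-$ | $\mu$ | $\mu$ | 0 | 0 |
| $p_3$ | $\mu$ | $\mu$ | 0 | 0 | $\varepsilon$ | 0 | $\mu_-$ | $\mu_+$ |
| $p_4$ | $\mu$ | $\mu$ | 0 | 0 | 0 | $\varepsilon$ | $\mu_+$ | $\mu_-$ |

Any further classes are concentrated on distinct new points. For the pairs 1, 2 and 3, 4 we have $\sum\sqrt{p_jp_k}\le1-\varepsilon$ and $\sum\min(p_j,p_k)=1-2\varepsilon$. For the other pairs $\sum\sqrt{p_jp_k}\le\sqrt\varepsilon$. Thus $\varepsilon\le C\le-\ln(1-2\varepsilon)$.

Let $\pi$ be arbitrary. By symmetry assume $\pi_1+\pi_2\le\pi_3+\pi_4$. Let $\phi$ equal $1$ at $a,b$, equal $-1$ at $a',b'$, and vanish elsewhere. Then $\sum\phi\,p_k=0$ for every $k$. Define

$$R=p_1-\frac{\varepsilon}{S(a)}\,S\phi .$$

This has total mass 1 and gives each $\eta_k$ the same mean as $p_1$ does.

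We compare $R$ with $p_2$. Since $S(a)\ge\mu(\pi_3+\pi_4)$,

$$R(a)=0,\qquad |R(a')-\varepsilon|\le\varepsilon^2/\mu,\qquad |R-p_2|\le3\varepsilon\ \text{ at } b \text{ and } b'.$$

At all other points $R=p_2$. So $R$ is a probability distribution, and

$$\mathrm{KL}(R\|P_2)\le\sum_{p_2>0}\frac{(R-p_2)^2}{p_2}\le\frac{\varepsilon^3}{\mu^2}+\frac{18\varepsilon^2}{\mu_-}\le90\varepsilon^2 .$$

Lemma 1(b), with $R_1=P_1$ and $R_2=R$, gives $\mathcal E_{12}(g)\le90\,C^2$ for every linear combination $g$. ∎

The constant in (a) is not claimed to be sharp. The proof shows why the change comes at four classes. With three, the class outside the closest pair can be given so little weight that it does not mask the difference within that pair. With four there can be two close pairs, and whichever has the greater weight masks the other.
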